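\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\pmax}{p_{\max}}

\begin{document}

\begin{center}
\textbf{A maximum principle for prices and a short convergence proof for decentralized price adjustment in the one-product resource allocation problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A Centre needs $C$ units of a product from $n$ enterprises with increasing, strongly convex costs. It orders only from the cheapest ones. The enterprises start from zero prices and adjust them by the projected subgradient method with a constant step $h$. We show that: 1)~for every $h>0$, no price ever exceeds $\pmax+2hC$, where $\pmax$ is the Slater bound on the equilibrium price; 2)~this principle and two telescoping sums give the convergence theorem of Vorontsova, Gasnikov, Ivanova and Nurminsky, with the constant $9$ in the iteration count reduced to $2$, up to rounding. The principle is an induction on two linear inequalities. The proof uses no optimal Lagrange multiplier and no strong duality. We also give a direct proof of geometric convergence for bisection on a common price.
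\end{abstract}

\noindent\textbf{Keywords} resource allocation, price adjustment, subgradient method, maximum principle

\noindent\textbf{Mathematics Subject Classification} 90C25, 91B32

\section*{Introduction}

This note concerns the one-product economy studied by Vorontsova, Gasnikov, Ivanova and Nurminsky~\cite{VGIN}. Their main result, Theorem~3, treats enterprises that set their own prices, in the spirit of Nesterov and Shikhman~\cite{NS}. It states that the projected subgradient method, started from zero with step $\varepsilon/M^2$, reaches duality gap $\varepsilon$ and shortage $\varepsilon/\pmax$ within $9n(M\pmax)^2/\varepsilon^2$ iterations. Here $M$ bounds the subgradients on the ball of radius $3\sqrt n\,\pmax$. We give a simpler proof under the same assumptions.

Section~\ref{s1} sets up the problem and records one consequence of profit maximization.

Section~\ref{s2} contains the proof. Once the prices are known to be bounded, the gap and the shortage are estimated by two telescoping sums. These sums are standard; see Nedi\'c and Ozdaglar~\cite{NO} and Neely~\cite{Neely}. The real task is to bound the prices. In~\cite{VGIN,NO} this is done through the Euclidean distance to a solution of the dual problem. The shortest argument we know, that of~\cite{Neely}, also starts from an optimal multiplier, and solves a quadratic inequality for the norm of the iterates. To obtain the theorem along any of these routes, one must show that a multiplier exists, estimate it, and compare the iterates with it. The comparison itself involves $M$, so one must check at the same time that the iterates stay in the ball where $M$ is valid.

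Lemma~\ref{lem} replaces all of these steps. It bounds the largest price and the mean price, each by means of the other, for all time and without reference to $M$. Its first half is the observation behind Graham's analysis of list scheduling~\cite{Graham}: the least loaded machine carries at most the mean load. Coordinatewise bounds on multipliers are also familiar when a coordinate cannot grow above some threshold, as in~\cite{NeelyRenewal}. That argument alone is not enough here, because an enterprise that receives the whole order may face excess demand at prices far above $\pmax$. We have not found the coupled bound in the literature.

Section~\ref{s3} is a supplement, not needed for the main theorem. It treats the other convergence result of~\cite{VGIN}, on bisection, with one misprint corrected.

Lemma~\ref{lem} relies on the rule of buying from the cheapest enterprise, whereas~\cite{NO,Neely} cover general convex programs. We consider only constant steps. Faster methods for the same economy, with different price updates, are given in~\cite{IDGK}.

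\section{The resource allocation problem and the Slater point}\label{s1}

Let $C>0$, and let the cost functions $f_k\colon[0,\infty)\to\mathbb R$, $k=1,\ldots,n$, be increasing and $\mu$-strongly convex. Denote by $x^*$ the unique solution of the problem
\begin{equation}\label{primal}
f(x)=\sum_{k=1}^n f_k(x_k)\to\min,\qquad \sum_{k=1}^n x_k\geqslant C,\quad x\geqslant0 .
\end{equation}
Introducing purchases $y$ with $0\leqslant y\leqslant x$ and $\sum_k y_k\geqslant C$, as in~\cite{VGIN}, does not change the set of feasible $x$.

At a price $q\geqslant0$, enterprise $k$ produces
\[
x_k(q)=\argmax_{z\geqslant0}\{qz-f_k(z)\}.
\]
In particular, $x_k(0)=0$. As in~\cite{VGIN}, we use the Slater point $(2C/n,\ldots,2C/n)$ to define
\[
d_k=f_k(2C/n)-f_k(0)>0,\qquad \pmax=\frac1C\sum_{k=1}^n d_k .
\]
The output $x_k(q)$ is at least as profitable as the output $2C/n$, and it costs at least $f_k(0)$. Hence
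\begin{equation}\label{revenue}
q\,x_k(q)\geqslant\frac{2C}{n}\,q-d_k .
\end{equation}

For a price vector $p\geqslant0$ write $x(p)=(x_1(p_1),\ldots,x_n(p_n))$. The dual function is
\[
\varphi(p)=\sum_{k=1}^n\max_{z\geqslant0}\{p_kz-f_k(z)\}-C\min_k p_k .
\]
It is convex, being a sum of maxima of affine functions. Taking $z=x_k^*$ in the $k$-th maximum gives
\begin{equation}\label{weak}
\varphi(p)\geqslant\langle p,x^*\rangle-f(x^*)-C\min_k p_k\geqslant-f(x^*).
\end{equation}

\section{Resource allocation when the enterprises set the prices}\label{s2}

\subsection{The rules followed by the Centre and the enterprises}

Fix a step $h>0$ and put $p^0=0$. Year $t=0,1,\ldots$ proceeds as follows.

1. The enterprises produce $x^t=x(p^t)$.

2. The Centre splits its order, in any way it likes, among the cheapest enterprises. That is, it chooses $y^t\geqslant0$ with $\sum_k y_k^t=C$ and with $y_k^t=0$ unless $p_k^t=\min_j p_j^t$.

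3. The prices move against the excess supply:
\begin{equation}\label{step}
p^{t+1}=[\,p^t-hg^t\,]_+,\qquad g^t=x^t-y^t,
\end{equation}
where $[\,\cdot\,]_+$ is the coordinatewise positive part.

This is the projected subgradient method for $\varphi$. Its output after $N\geqslant1$ years is
\[
\bar x^N=\frac1N\sum_{t=0}^{N-1}x^t,\qquad \bar p^N=\frac1N\sum_{t=0}^{N-1}p^t .
\]

\subsection{The maximum principle}

\begin{Lem}\label{lem}
For every step $h>0$ and every $t\geqslant0$, the prices~\eqref{step} started from $p^0=0$ satisfy
\[
\max_k p_k^t\leqslant\pmax+2hC,\qquad \frac1n\sum_{k=1}^n p_k^t\leqslant\pmax+hC .
\]
\end{Lem}

\noindent\textbf{Proof:} Put $H=\pmax+2hC$, and let $s^t$ be the mean price in year $t$. Both bounds hold for $t=0$. Assume that they hold in year $t$.

A price can rise only if it is the lowest one. It is then at most $s^t\leqslant H-hC$, and it rises by at most $hC$. So all prices in year $t+1$ are at most $H$.

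For the mean, put $\alpha=2hC/(nH)\in(0,1)$. Since $p_k^t\leqslant H$, inequality~\eqref{revenue} gives
\[
hx_k^t\geqslant\frac hH\,p_k^tx_k^t\geqslant\alpha p_k^t-\frac{hd_k}{H}.
\]
Substitute this in~\eqref{step}. The resulting upper bound is nonnegative, so it survives taking the positive part:
\[
p_k^{t+1}\leqslant(1-\alpha)p_k^t+\frac{hd_k}{H}+hy_k^t .
\]
Now average over $k$, using $\sum_k d_k=C\pmax$ and $\sum_k y_k^t=C$:
\[
s^{t+1}\leqslant(1-\alpha)s^t+\alpha\,\frac{\pmax+H}{2}
=(1-\alpha)s^t+\alpha(\pmax+hC)\leqslant\pmax+hC .
\]
This completes the induction.\qed

\subsection{Rate of convergence}

\emph{The shortage.} By~\eqref{step}, $h(y_k^t-x_k^t)\leqslant p_k^{t+1}-p_k^t$. Sum over $k$ and over $t<N$, and apply Lemma~\ref{lem}:
\begin{equation}\label{short}
C-\sum_{k=1}^n\bar x_k^N\leqslant\frac1{hN}\sum_{k=1}^n p_k^N\leqslant\frac{n(\pmax+hC)}{hN}.
\end{equation}

\emph{The gap.} Since $\langle p^t,y^t\rangle=C\min_k p_k^t$, we have $f(x^t)+\varphi(p^t)=\langle p^t,g^t\rangle$. By~\eqref{step},
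\[
\|p^{t+1}\|_2^2\leqslant\|p^t\|_2^2-2h\langle p^t,g^t\rangle+h^2\|g^t\|_2^2 .
\]
Sum over $t<N$ and use the convexity of $f$ and $\varphi$:
\begin{equation}\label{gap}
f(\bar x^N)+\varphi(\bar p^N)\leqslant\frac1N\sum_{t=0}^{N-1}\bigl(f(x^t)+\varphi(p^t)\bigr)\leqslant\frac h{2N}\sum_{t=0}^{N-1}\|g^t\|_2^2 .
\end{equation}

These two estimates give the main theorem.

\begin{Theo}\label{main}
Under the assumptions of Section~\ref{s1}, let $R=\sqrt n\,\pmax$. Suppose that $\|x(p)-y\|_2\leqslant M$ whenever $p\geqslant0$, $\|p\|_2\leqslant3R$ and $y$ is an order that the Centre may place at prices $p$. Given $\varepsilon>0$, run method~\eqref{step} from $p^0=0$ with $h=\varepsilon/M^2$. Then the stopping rule
\begin{equation}\label{stop}
f(\bar x^N)+\varphi(\bar p^N)\leqslant\varepsilon,\qquad C-\sum_{k=1}^n\bar x_k^N\leqslant\frac{\varepsilon}{\pmax}
\end{equation}
is met after at most
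\[
N_\varepsilon=\left\lceil\frac{2n(M\pmax)^2}{\varepsilon^2}\right\rceil
\]
iterations, and it implies $f(\bar x^N)-f(x^*)\leqslant\varepsilon$. If $\varepsilon\leqslant C\pmax$, then~\eqref{stop} holds for every $N\geqslant N_\varepsilon$.
\end{Theo}

\noindent\textbf{Proof:} The bound on $f(\bar x^N)-f(x^*)$ follows from~\eqref{stop} and~\eqref{weak}. If $\varepsilon>C\pmax$, then~\eqref{stop} holds at $N=1$, where the gap is $0$ and the shortage is $C$.

Let $\varepsilon\leqslant C\pmax$. At the prices $(0,\pmax,\ldots,\pmax)$ the first enterprise produces nothing and receives the whole order, so $M\geqslant C$. Hence $hC=\varepsilon C/M^2\leqslant\pmax$. By Lemma~\ref{lem}, all prices lie in $[0,3\pmax]$. Thus $\|p^t\|_2\leqslant3R$ and $\|g^t\|_2\leqslant M$ for every $t$. By~\eqref{gap}, the gap is at most $hM^2/2=\varepsilon/2$. By~\eqref{short}, the shortage is at most $2n\pmax M^2/(\varepsilon N)$, which is at most $\varepsilon/\pmax$ for $N\geqslant N_\varepsilon$.\qed

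\medskip
The number of iterations allowed in~\cite[Theorem~3]{VGIN} is $N_*=9R^2M^2/\varepsilon^2$, so that statement presupposes $N_*\geqslant1$. Its step $3R/(M\sqrt{N_*})$ equals ours, and $N_\varepsilon=\lceil2N_*/9\rceil\leqslant N_*$.

One difference of indexing remains. In~\cite{VGIN} the mean price vector is written as $\tilde p^N=\frac1N\sum_{t=1}^Np^t$. For $N_*\geqslant1$, Theorem~\ref{main} holds with this mean too. Indeed, the bound $\|g^t\|_2\leqslant M$ is also available at $t=N$. For $\varepsilon\leqslant C\pmax$ we proved it for all $t$. Otherwise only $N=1$ is needed, and $\|p^1\|_2\leqslant hM=3R/\sqrt{N_*}\leqslant3R$. Apply the second inequality of~\eqref{gap} to $N+1$ years and discard $f(x^N)+\varphi(p^0)=f(x^N)-f(0)\geqslant0$ from the sum. Convexity then gives
\[
f(\bar x^N)+\varphi(\tilde p^N)\leqslant\frac{N+1}{2N}\,\varepsilon\leqslant\varepsilon .
\]
This proves~\cite[Theorem~3]{VGIN} in full.

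In economic terms, competition for the order ties the highest price to the mean price, and a high mean price calls forth enough supply to pull it down. By~\eqref{short}, the net shortage accumulated over any number of years never exceeds $n(\pmax/h+C)$.

\section{Resource allocation when the Centre sets the price}\label{s3}

Now the Centre announces a common price $q$, and the enterprises produce $x(q)=(x_1(q),\ldots,x_n(q))$. The Centre bisects $[0,\pmax]$ according to the sign of the excess supply $D(q)=\sum_k x_k(q)-C$. Let $q^N$ be the $N$-th midpoint.

By strong convexity, for $q,r\geqslant0$ the output $x_k(q)$ earns at price $q$ at least $\frac\mu2(x_k(q)-x_k(r))^2$ more than the output $x_k(r)$. Adding the same inequality with $q$ and $r$ exchanged, we get
\begin{equation}\label{mono}
\mu\bigl(x_k(q)-x_k(r)\bigr)^2\leqslant(q-r)\bigl(x_k(q)-x_k(r)\bigr).
\end{equation}
So $D$ is nondecreasing and Lipschitz with constant $L_\varphi=n/\mu$. It is a continuous subgradient of $q\mapsto\varphi(q,\ldots,q)$, hence its derivative. The Lipschitz constant of that function on $[0,\pmax]$ is therefore $M_\varphi=\max_{[0,\pmax]}|D|$.

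Comparing the profits of $x(q)$ and $x^*$ at price $q$ gives
\begin{equation}\label{cost}
f(x(q))-f(x^*)\leqslant qD(q).
\end{equation}
In particular, $x(r)=x^*$ at every root $r$ of $D$. We have $D(0)=-C$, and summing~\eqref{revenue} at $q=\pmax$ gives $D(\pmax)\geqslant0$. So every bisection interval contains a root, and some root $r$ satisfies $|q^N-r|\leqslant\delta$, where $\delta=2^{-N}\pmax$. Together with~\eqref{cost} and the sum of~\eqref{mono} over $k$, this proves the following theorem.

\begin{Theo}\label{bis}
Under the assumptions of Section~\ref{s1}, put $\delta=2^{-N}\pmax$ and $\Delta=\min\{L_\varphi\delta,M_\varphi\}$. After $N\geqslant1$ bisection steps,
\[
|D(q^N)|\leqslant\Delta,\qquad f(x(q^N))-f(x^*)\leqslant\pmax\Delta,\qquad \|x(q^N)-x^*\|_2^2\leqslant\frac{\delta\Delta}{\mu}.
\]
\end{Theo}

Thus the errors in cost and in output are both $O(2^{-N})$. Using $\Delta\leqslant(L_\varphi\delta M_\varphi)^{1/2}$ for the cost and $\Delta\leqslant M_\varphi$ for the output, we also get
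\[
f(x(q^N))-f(x^*)\leqslant\left(\frac{L_\varphi M_\varphi\pmax^3}{2^N}\right)^{1/2},\qquad
\|x(q^N)-x^*\|_2\leqslant\left(\frac{L_\varphi M_\varphi\pmax}{n\,2^N}\right)^{1/2}.
\]
The second bound is smaller than the last summand of the output bound in~\cite[Theorem~2]{VGIN}. The first implies the cost bound derived there, and shows that $N\geqslant\log_2(2L_\varphi M_\varphi\pmax^3/\varepsilon^2)$ steps give accuracy $\varepsilon$.

In the statement of that theorem the cost bound is printed with $1/\mu$ in place of the factor $M_\varphi$ obtained just before it. This must be a misprint. Multiplying all costs by $\sigma$ multiplies the printed bound by $\sqrt\sigma$ and the error by $\sigma$, and the error can be positive. For example, if $n=C=1$ and $f(x)=x^2+x^3$, then $q^1=6$ while the root of $D$ is $5$.

\end{document}
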